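# Information-Theoretic Limits on Precision in Neural Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Jeon and Van Roy derive a neural scaling law from an error bound for two-layer networks with quantized input weights. In their bound, the cost of quantization vanishes as width grows. We show that this is false and determine the error that remains. Suppose the data come from their infinite-width ReLU network with $d$ inputs, and each neuron of the model may use $Q=d^{o(1)}$ weight values of its own choosing. The least squared error attainable at any width is

$$(1+o(1))\,\frac{2\,\Gamma\!\left(1-\frac{3}{2Q}\right)}{3(2\pi)^{3/2}}\left(\frac{2}{\sqrt d}\sinh\frac{\ln d}{2Q}\right)^{3},$$

and the zeros of the $Q$th Hermite polynomial are asymptotically optimal values. We also find the exact constant for the best vector quantizer of each rate, and we prove corresponding lower bounds for log-loss. Both formulas come from one geometric distribution, through its tail in the first case and its entropy in the second.

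**Keywords:** Information Theory · Neural Scaling Laws · Quantization

## 1 Introduction

Scaling laws such as that of Hoffmann et al. (2022) relate error to parameter count and dataset size. Cost also depends on the number of bits in each parameter. Kumar et al. (2024) find empirically that training in low precision acts like a reduction in parameter count. This raises the question of whether a sufficiently wide network can always make up for coarse weights.

The analysis of Jeon and Van Roy (2024), henceforth JV, implies that it can. Their data come from an infinite-width network with $d$ inputs and complexity parameter $K$. Their model has $n$ neurons, with weights rounded to an $\epsilon$-cover of the sphere. Their Theorem 4.1 bounds the misspecification error by $3K(1+d\epsilon^2)/n$, which vanishes with $n$ at every precision.

We show that this theorem fails for every finite cover, and we ask how small the misspecification error can be made. The answer depends on the format of the weights. The best codebook with a fixed number of bits per weight leaves squared error of order $d^{-3/2}$. A fixed number $Q$ of scalar levels leaves $d^{-\frac32(1-1/Q)}$, which is $d^{-1}$ for ternary weights and $d^{-9/8}$ for two-bit weights. A crossover occurs near $Q=\ln d$, beyond which each additional bit divides the error by eight.

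Published work on quantized networks addresses different questions. Yayla et al. (2021) show by a two-dimensional example that binarized networks with one hidden layer are not universal. Güntürk and Li (2021), Ou et al. (2024) and Soltanalian (2026) study what depth can recover. Zhang et al. (2026) and Wang and Mahoney (2026) derive scaling laws for particular low-precision training procedures.

Closer to our work are results on networks with prescribed directions. Lin and Pinkus (1993) characterize when such networks are dense, and Barron (1993) gives lower bounds by counting dimensions. Ghorbani et al. (2021) show that polynomially many random directions capture a fixed polynomial degree. Hsu et al. (2021) determine, up to polynomial factors, how many random neurons Lipschitz functions require. Our codebook theorem locates the degree threshold exactly when the number of directions is exponential. Our scalar theorem needs a different argument, because it allows a continuum of directions.

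Several of our tools are borrowed. We use Mehler's diagonalization of the Gaussian kernel (see Rasmussen and Williams, 2006). The codebook proof combines the typical subspaces of Schumacher (1995) with random feature sampling in the spirit of Bach (2017). The scalar lower bound adapts the rank test for quantum states analyzed by O'Donnell and Wright (2015). Karvonen et al. (2021) use scaled Gauss–Hermite nodes for integration with Gaussian kernels.

Our main contributions are the two exact error floors and a corrected form of JV's bound. Their linear relation between data and model size survives the correction, provided precision grows with the budget. The analysis has three limitations. The exact constants concern squared error in the logit, while our log-loss bounds are tight up to constants or, for small $Q$, a power of $\ln d$. The quantitative lower bounds concern single networks; for JV's posterior average we prove only that a floor exists. Finally, all models have one hidden layer.

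## 2 A Framework for Quantized Networks

### 2.1 Notation

Inputs are $X\sim\mathcal N(0,I_d)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of the associated $L^2$ space, and $|\cdot|$ for the Euclidean norm. The orthonormal Hermite polynomials are $h_0,h_1,\dots$, and $h_{k,w}(x)=h_k(w^\top x)$. Unless stated otherwise, $w$ is uniform on $\mathbb S^{d-1}$.

Positive constants $c,C$ may change between lines. They are absolute unless we say otherwise, except that in log-loss lower bounds they may depend on the constant $M$ of Section 4.2.

### 2.2 Weight Formats

For nonempty $\mathcal V\subseteq\mathbb R^d$, let $\mathrm{Net}(\mathcal V)$ be the closed linear span of all square-integrable functions $\phi(v^\top x)$ with $v\in\mathcal V$. This space contains the two-layer networks with input weights in $\mathcal V$, whatever their width, activations, biases and output weights. ReLU networks with biases are dense in it.

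We consider three formats, with $Q\ge2$.

- A *codebook of rate $R$* is a set with at most $e^{Rd}$ elements, chosen before the target is drawn. JV's $\epsilon$-cover has rate $\ln(3/\epsilon)$.
- The *$Q$-level format* $\mathcal V_Q$ consists of all vectors with at most $Q$ distinct entries. Each neuron may have its own table of real values.
- The *Hermite grid* $\mathcal G_Q\subset\mathcal V_Q$ consists of the vectors whose entries are zeros of $h_Q$.

### 2.3 An Approximation Objective

We measure what a format loses at degree $k$ by

$$r_k(\mathcal V)=\mathbb E\,\mathrm{dist}^2\big(h_{k,w},\mathrm{Net}(\mathcal V)\big)\in[0,1].$$

This is nondecreasing in $k$. For every activation $\phi=\sum_k\hat\phi_kh_k$, we have (see Appendix A.1)

$$\mathbb E\,\mathrm{dist}^2\big(\phi(w^\top\cdot),\mathrm{Net}(\mathcal V)\big)=\sum_k\hat\phi_k^2\,r_k(\mathcal V).\tag{1}$$

## 3 Error of Quantized Networks

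For $q\in(0,1)$, define

$$p_j=(1-q)q^j\quad(j\ge0),\qquad \mathbb H(q)=-\sum_jp_j\ln p_j,\qquad \kappa(q)=\frac{dq}{(1-q)^2}.$$

Our proofs relate a random neuron of degree about $\kappa(q)$ to a word of $d$ independent letters with distribution $p$.

### 3.1 Codebooks

Let $\kappa_R=\kappa(q)$, where $q$ is the unique solution of $\mathbb H(q)=R$.

**Theorem 3.1 (degree threshold for codebooks).** *For all $R>0$ and $\eta\in(0,1)$, there is $c=c(R,\eta)>0$ such that, for all sufficiently large $d$:*

1. *some codebook of rate $R$ has $r_k\le e^{-cd}$ for all $k\le(1-\eta)\kappa_R$;*
2. *every codebook of rate $R$ has $r_k\ge1-e^{-cd}$ for all $k\ge(1+\eta)\kappa_R$.*

This is a source coding theorem with a strong converse. A codebook can represent a degree when its rate exceeds the entropy of the corresponding letters.

### 3.2 Scalar Levels

Let

$$D=\kappa\big(d^{-1/Q}\big)=\frac{d}{4\sinh^2\!\big(\frac{\ln d}{2Q}\big)}.$$

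Note that $\sqrt d\le D\le dQ^2/\ln^2d$.

**Theorem 3.2 (degree threshold for $Q$ levels).** *Let $d\to\infty$ and $k/D\to\lambda\in(0,\infty)$. For both $\mathcal V=\mathcal V_Q$ and $\mathcal V=\mathcal G_Q$,*

$$r_k(\mathcal V)\to\begin{cases}1-e^{-\lambda^Q}&\text{if $Q$ is fixed},\\ \mathbf 1\{\lambda>1\}&\text{if }Q\to\infty,\ Q=d^{o(1)}\text{ and }\lambda\ne1.\end{cases}$$

The threshold occurs where the word first contains a letter outside $\{0,\dots,Q-1\}$. To leading order, a separate table for each neuron gains nothing over the single Hermite table.

## 4 The Dirichlet Process Example

### 4.1 Data Generating Process

Fix $K\ge1$. JV's data generating network can be written as

$$F(x)=\sum_{j\ge1}a_js_j\,\mathrm{ReLU}(w_j^\top x),\qquad a_j=\sqrt{K+1}\,\bar\theta_j.$$

Here $(\bar\theta_j)$ are the stick-breaking weights of a Dirichlet process with scale $K$. Independently of these, the $s_j$ are iid uniform signs and the $w_j$ are iid uniform on the sphere. For $S=\sum_ja_j^2$, the standard Dirichlet process moments give

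$$\mathbb ES=1,\qquad \mathbb ES^2=\frac{(K+1)(K+6)}{(K+2)(K+3)}\le2.$$

Inputs $X_t$ are iid. Labels satisfy $\mathbb P(Y_{t+1}=1\mid F,X_t)=\sigma(F(X_t))$, where $\sigma$ is the sigmoid. The history is $H_t=(X_0,Y_1,\dots,Y_t,X_t)$.

### 4.2 Constrained Predictor

Let $\tilde F$ be a possibly randomized approximation of $F$. JV's constrained predictor assigns probability $\mathbb E[\sigma(\tilde F(X_t))\mid H_t]$ to the label $1$. Its reducible error $\tilde{\mathcal L}_T(\tilde F)$ is the expected KL divergence from the true label distribution to this prediction, averaged over $0\le t<T$.

JV form $\tilde F_{n,\epsilon}$ by sampling $n$ neurons with probabilities $\bar\theta_j$. Each receives output weight $s_j\sqrt{K+1}/n$, and its direction is rounded to the nearest point of the cover.

**Proposition 4.1 (width does not remove rounding error).** *For all $d\ge2$, $K\ge1$ and finite $\epsilon$-covers,*

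$$\inf_{n,T}\tilde{\mathcal L}_T(\tilde F_{n,\epsilon})>0.$$

The bound in JV's Theorem 4.1 tends to zero along $n=T\to\infty$, so that theorem is false as stated. Their Lemma A.4 omits cross terms. Two sampled neurons coincide with probability $1/(K+1)$, and then they share both sign and rounding error.

We therefore optimize over all approximations. Let $\ell(u,u')$ be the KL divergence between the Bernoulli distributions with logits $u$ and $u'$. Define

$$\mathcal A(\mathcal V)=\inf_{\tilde F}\mathbb E\|F-\tilde F\|^2,\qquad \mathcal M(\mathcal V)=\inf_{\tilde F:\ \mathbb E\|\tilde F\|^2\le M}\mathbb E\,\ell\big(F(X),\tilde F(X)\big).$$

Here $\tilde F\in\mathrm{Net}(\mathcal V)$, and $X$ is independent of $(F,\tilde F)$. The expectation defining $\mathcal M$ is the misspecification term of JV's general bound, their Theorem 3.1.

The constant $M\ge2$ is fixed but arbitrary. It limits the size of the logits and places no bound on individual weights. JV's networks satisfy the constraint when $n\ge K$. Since $\ell(u,u')\le(u-u')^2/8$, and any $\tilde F$ with squared error at most $\mathbb E\|F\|^2=1/2$ has $\mathbb E\|\tilde F\|^2\le2$, we have $\mathcal M\le\mathcal A/8$.

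### 4.3 Error Bounds

Let $c_*=\frac23(2\pi)^{-3/2}$.

**Theorem 4.2 (error floor).** *The quantity $\mathcal A(\mathcal V)$ does not depend on $K$. As $d\to\infty$:*

1. *For all fixed $R>0$,*
$$\inf_{|\mathcal V|\le e^{Rd}}\mathcal A(\mathcal V)\sim c_*\,\kappa_R^{-3/2}.$$
2. *For all sequences $2\le Q=d^{o(1)}$,*
$$\mathcal A(\mathcal V_Q)\sim\mathcal A(\mathcal G_Q)\sim c_*\,\Gamma\!\Big(1-\frac3{2Q}\Big)D^{-3/2}.$$
3. *Uniformly over $2\le Q\le d^{1/3}$, both quantities in part 2 are $\Theta(D^{-3/2})$.*

If labels were instead $F(X)$ plus standard Gaussian noise, $\mathcal A/2$ would be exactly the least misspecification error. For binary labels, log-loss penalizes large logit errors only linearly, so the lower bounds need a further argument.

**Theorem 4.3 (log-loss floor).** *For all $R>0$, all sufficiently large $d$, all $K\ge1$, all codebooks $\mathcal V$ of rate $R$ and all $2\le Q\le d^{1/3}$,*

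$$\mathcal M(\mathcal V)\ge c\,\kappa_R^{-3/2},\qquad \mathcal M(\mathcal V_Q)\ge c\,(\ln d)^{-\frac3{2Q}}D^{-3/2}.$$

By Theorem 4.2, the first bound is tight up to a constant for the best codebook. So is the second when $Q\ge\ln\ln d$. Since $\kappa_R\le de^{2R}$, JV's cover leaves misspecification error at least $c\,\epsilon^3d^{-3/2}$ for large $d$, at every width.

Next we restrict the width. Define $\mathcal M_{n,Q}$ as we defined $\mathcal M$, but let $\tilde F$ use any $n$ directions from $\mathcal V_Q$, chosen with knowledge of $F$.

**Theorem 4.4 (finite width).** *For all $d,Q\ge2$ and $n,K\ge1$,*

$$\mathcal M_{n,Q}\le\frac Kn+\frac{C\ln^{3/2}Q}{Q^3}.$$

*If $d\ge CQ^3\ln(nQK)$, then*

$$\mathcal M_{n,Q}\ge\frac{c}{Q^3\ln^{3/2}(nQK)}.$$

*Moreover, JV's construction with independent stochastic rounding to a uniform $Q$-level grid satisfies, for all $T\ge1$,*

$$\tilde{\mathcal L}_T(\tilde F)\le\underbrace{\frac{CdK\ln^2(2KT)}T}_{\text{estimation error}}+\underbrace{\frac Kn}_{\text{width error}}+\underbrace{\frac{C\ln^{3/2}Q}{Q^3}}_{\text{precision error}}.$$

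### 4.4 Resulting Scaling Law

JV's scaling law rests on a misspecification error of $3K/n$. We can now say how much precision this requires.

**Theorem 4.5 (required precision).** *For all $2K\le n\le dK$, if $Q^*$ is the least $Q\ge2$ with $\mathcal M_{n,Q}\le3K/n$, then*

$$\frac{c\,(n/K)^{1/3}}{\sqrt{\ln n}}\le Q^*\le C\,(n/K)^{1/3}\sqrt{\ln n}.$$

For a compute budget $\mathcal C=dnT$, JV choose $dn=\tilde\Theta(\sqrt{\mathcal C})$. In the range of Theorem 4.5, the number of bits per weight that is necessary and sufficient to retain their misspecification term is therefore

$$\frac16\log_2\frac{\mathcal C}{d^2K^2}+O(\ln\ln\mathcal C).$$

## 5 Conclusion

In a two-layer network, width compensates for low precision only up to a degree threshold. We have computed this threshold and the resulting error floor for vector and scalar quantization. It remains open to find the floor when $Q$ approaches $\sqrt d$, where our lower bound argument stops working. Quantitative floors for posterior averages and for formats with blockwise scales are also open.

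## A Proofs of Theoretical Results

### A.1 Reduction to a Random Word

Let $P_{\mathcal V}$ be the orthogonal projection onto $\mathrm{Net}(\mathcal V)$. For unit vectors $v,w$,

$$\langle h_{k,v},h_{l,w}\rangle=\mathbf 1\{k=l\}(v^\top w)^k.$$

Hence $\mathrm{Net}(\mathcal V)$ is the orthogonal sum of its parts of each Hermite degree, which proves (1). It also follows that the distance from $h_{k,w}$ to $\mathrm{Net}(\mathcal V)$ equals the distance from $w^{\otimes k}$ to $\mathrm{span}\{v^{\otimes k}:v\in\mathcal V\}$. Contracting one tensor index with $w$ does not increase norms, so this distance is nondecreasing in $k$ for every $w$.

For $y\in\mathbb R^d$, let $e_y(x)=\exp(y^\top x-|y|^2)$. This is both a function of $y^\top x$ and a product over coordinates. It satisfies $\langle e_y,e_{y'}\rangle=e^{-|y-y'|^2/2}$ and

$$e_y=e^{-|y|^2/2}\sum_k\frac{|y|^k}{\sqrt{k!}}\,h_{k,y/|y|}.$$

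Fix $q$, and put $\delta^2=q/(1-q)^2$ and $\kappa=\kappa(q)$. Let $g\sim\mathcal N(0,I_d)$ and $\mathbf e=e_{\delta g}$. Given $g$, let $N$ be Poisson with mean $\delta^2|g|^2$. Then $N$ has mean $\kappa$ and variance $\kappa+2\kappa^2/d$. In particular, $N/\kappa\to1$ in probability when $d,\kappa\to\infty$.

The length and direction of $g$ are independent, so

$$\mathbb E\,\mathrm{dist}^2(\mathbf e,\mathrm{Net}(\mathcal V))=\mathbb Er_N.$$

Let $P_{\le k}$ project onto the part of $\mathrm{Net}(\mathcal V)$ of degree at most $k$. Monotonicity gives

$$r_k\,\mathbb P(N\ge k)\le\mathbb Er_N,\qquad (1-r_k)\,\mathbb P(N\le k)\le\mathbb E\|P_{\le k}\mathbf e\|^2\le1-\mathbb Er_N.\tag{2}$$

Mehler's formula states that

$$\sum_jq^jh_j(x)h_j(x')=\frac1{\sqrt{1-q^2}}\exp\frac{2qxx'-q^2(x^2+x'^2)}{2(1-q^2)}.\tag{3}$$

Put $\beta^2=(1+q)/(1-q)$ and $\nu(z)=\sqrt\beta\,e^{-(\beta^2-1)z^2/4}$. Substituting $x=\beta z$ and $x'=\beta z'$ gives, in one dimension,

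$$\langle e_{\delta z},e_{\delta z'}\rangle=\sum_jp_j\,\nu(z)h_j(\beta z)\,\nu(z')h_j(\beta z').\tag{4}$$

The map $f\mapsto\nu(\cdot)f(\beta\,\cdot)$ is an isometry of $L^2(\mathcal N(0,1))$. So the second moment operator $\varrho$ of $e_{\delta g_1}$ has nonzero eigenvalues $p_j$. The second moment operator of $\mathbf e$ is $\Sigma=\varrho^{\otimes d}$. Its nonzero eigenvalues are the probabilities of the outcomes of a word $J_1,\dots,J_d$ with iid letters of law $p$.

### A.2 Proof of Theorem 3.1

**Achievability.** Choose $q$ with $\kappa(q)=(1-\eta/2)\kappa_R$. This $q$ does not depend on $d$, and $\mathbb H(q)<R$. Fix $R'\in(\mathbb H(q),R)$.

Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $e^{-R'd}$, so that $\mathrm{rank}\,P\le e^{R'd}$. Let $\Theta$ invert $\Sigma$ on the range of $P$ and vanish on its orthogonal complement.

Take $n=\lfloor e^{Rd}\rfloor$ independent copies of $g$ as the codebook, with corresponding functions $\mathbf e_i$. Given $\mathbf e$, the network $\frac1n\sum_i\langle\mathbf e,\Theta\mathbf e_i\rangle\mathbf e_i$ has mean $P\mathbf e$. Averaging over the codebook,

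$$\begin{aligned}\mathbb Er_N&\overset{(a)}\le\mathbb E\|\mathbf e-P\mathbf e\|^2+\frac{\mathrm{tr}(\Sigma\Theta\Sigma\Theta)}n\\&=\mathbb P\Big(-\sum_i\ln p_{J_i}>R'd\Big)+\frac{\mathrm{rank}\,P}n\overset{(b)}\le e^{-cd},\end{aligned}$$

where $(a)$ is the bias–variance decomposition with $\|\mathbf e_i\|=1$, and $(b)$ uses Chernoff's bound. Some codebook does at least this well, and (2) proves part 1.

**Converse.** Choose $\kappa(q)=(1+\eta/2)\kappa_R$, $R'\in(R,\mathbb H(q))$ and $k=\lceil(1+\eta)\kappa_R\rceil$. For any codebook of rate $R$, $\mathrm{rank}\,P_{\le k}\le(k+1)e^{Rd}$. Splitting the spectrum of $\Sigma$ at $e^{-R'd}$ gives

$$\mathrm{tr}(P_{\le k}\Sigma)\le(k+1)e^{(R-R')d}+\mathbb P\Big(-\sum_i\ln p_{J_i}<R'd\Big)\le e^{-cd}.$$

Part 2 follows from (2) and monotonicity. ∎

### A.3 Scalar Levels

Throughout this section, $m=dq^Q$ is the expected number of letters that are at least $Q$.

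**Lemma A.1 (Hermite grid).** *For all $d,Q,q$,*

$$\mathbb Er_N(\mathcal G_Q)\le1-\big(1-(1+\min\{1,4q\})q^Q\big)_+^d\le2m.$$

*Proof.* Let $x_1,\dots,x_Q$ be the zeros of $h_Q$. Let $L_i$ be their Lagrange polynomials, $\omega_i$ their Gauss quadrature weights, and $If=\sum_if(x_i)L_i$. The quadrature is exact below degree $2Q$, so

$$n_j:=\|Ih_j\|^2=\sum_i\omega_ih_j(x_i)^2.$$

In particular, $n_j=1$ for $j<Q$, and $n_Q=0$.

By its remainder formula, Gauss quadrature underestimates the integral of any polynomial with nonnegative $2Q$th derivative. This applies to every even power. By (3), $\sum_jq^jh_j(x)^2$ is a series in even powers with nonnegative coefficients. Thus $\sum_jq^jn_j\le\sum_jq^j$, and so

$$\sum_{j\ge Q}q^jn_j\le\frac{q^Q}{1-q}.$$

For $q\le1/2$, this inequality at $1/2$ and the identity $n_Q=0$ also give

$$\sum_{j\ge Q}q^jn_j\le(2q)^{Q+1}\,2^{1-Q}=4q^{Q+1}.$$

Let $W=\mathrm{span}\{e_{\delta x_i/\beta}:i\le Q\}$, and approximate $e_{\delta z}$ by

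$$\sum_i\frac{\nu(z)L_i(\beta z)}{\nu(x_i/\beta)}\,e_{\delta x_i/\beta}\in W.$$

By (4), and because $h_j\perp Ih_j$ for $j\ge Q$, the mean squared error over $z\sim\mathcal N(0,1)$ is

$$\sum_jp_j\|h_j-Ih_j\|^2=\sum_{j\ge Q}p_j(1+n_j)\le(1+\min\{1,4q\})\,q^Q.$$

Finally, $W^{\otimes d}\subseteq\mathrm{Net}(\mathcal G_Q)$. The squared norm of the projection of $\mathbf e$ onto $W^{\otimes d}$ is the product of the $d$ independent one-dimensional ones. ∎

**Lemma A.2 (arbitrary tables).** *For all $d,Q,q$ and $\eta\in(0,1)$,*

$$1-\mathbb Er_N(\mathcal V_Q)\le\min\Big\{(1-q^Q)^{\lfloor(1-\eta)d\rfloor}+\frac{\delta^2}{\eta m},\ \ 2^{\,1-\frac m{3(1+\delta^2)}}\Big\}.$$

*Proof.* The symmetric group acts on $L^2(\mathcal N(0,1))^{\otimes d}$ by permuting the factors. Let $\Pi$ be the orthogonal projection onto the isotypic components whose Young diagrams have at most $Q$ rows. For a diagram $\pi$ with $d$ boxes, let $f^\pi$ count its standard tableaux and let $s_\pi$ be its Schur function. We use two classical facts (Stanley, 1999; O'Donnell and Wright, 2015).

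- *Schur–Weyl duality.* If $\dim W\le Q$, then $\Pi$ is the identity on $W^{\otimes d}$. The trace of $\varrho^{\otimes d}$ on the component of shape $\pi$ is $f^\pi s_\pi(p)$.
- *The Robinson–Schensted–Knuth correspondence.* The shape of the word $J$ equals $\pi$ with probability $f^\pi s_\pi(p)$. Its number of rows is the length $L$ of a longest strictly decreasing subsequence of $J$.

Both formulas extend from finite to countable alphabets by monotone convergence.

If $y\in\mathcal V_Q$, then $e_y$ has at most $Q$ distinct factors, so $\Pi e_y=e_y$. The set $\mathcal V_Q$ is closed under scaling, and exponentials span a dense subspace of $L^2(\mathcal N(0,1))$. These $e_y$ therefore span a dense subspace of $\mathrm{Net}(\mathcal V_Q)$. Hence

$$1-\mathbb Er_N(\mathcal V_Q)\le\mathrm{tr}(\Pi\Sigma)=\mathbb P(L\le Q).$$

Extend $J$ to an infinite word. Wait for a letter that is at least $Q$, and then for $Q-1,Q-2,\dots,0$ in turn. If this finishes by time $d$, then $L>Q$. The first wait is geometric with success probability $q^Q$. The others have total mean $\sum_{j<Q}1/p_j\le\delta^2q^{-Q}$.

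For the first bound, allow time $(1-\eta)d$ for the first wait and $\eta d$ for the rest, and use Markov's inequality.

For the second, put $B=(1+\delta^2)q^{-Q}$ and divide the word into blocks of length $\lceil2B\rceil\le3B$. Each block independently contains such a subsequence with probability at least $1/2$. There are at least $d/(3B)-1$ complete blocks. ∎

**Proof of Theorem 3.2.** Since $r_k(\mathcal V_Q)\le r_k(\mathcal G_Q)$, both lemmas apply to both formats. It suffices to find the limit of $\mathbb Er_N$ when $\kappa(q)=\lambda D$. The limit of $r_k$ then follows from (2) at slightly larger and smaller values of $\lambda$.

If $Q$ is fixed, then $q\sim\lambda d^{-1/Q}$, so $\delta\to0$ and $m\to\lambda^Q$. The two lemmas, with $\eta\downarrow0$, give $\mathbb Er_N\to1-e^{-\lambda^Q}$.

For general $Q$, write $q=e^{-2\theta}$, so that $\kappa=d/(4\sinh^2\theta)$. The derivative of $\ln m$ with respect to $\ln\kappa$ is $Q\tanh\theta$. At $\kappa=D$ we have $m=1$ and $\theta=\theta_*:=\frac{\ln d}{2Q}$. Put

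$$\alpha=Q\tanh\theta_*\ge\tfrac34\min\{Q,\tfrac12\ln d\}.$$

The derivative is at least $\alpha$ for $\kappa\le D$, and at least $\alpha/\sqrt\lambda$ for $D\le\kappa\le\lambda D$. Therefore

$$m\le\lambda^\alpha\quad(\lambda\le1),\qquad m\ge\lambda^{\alpha/\sqrt\lambda}\quad(\lambda\ge1).\tag{5}$$

Now let $Q\to\infty$ with $Q=d^{o(1)}$. If $\lambda<1$, then $m\to0$ and Lemma A.1 gives $\mathbb Er_N\to0$.

If $\lambda>1$, then $m\to\infty$ and $\delta^2\le\lambda Q^2/\ln^2d$. When $Q\le\ln d$, $\delta$ is bounded. Otherwise $m$ is at least a fixed power of $d$, while $\delta^2\le d^{o(1)}$. In both cases $m/(1+\delta^2)\to\infty$, and Lemma A.2 gives $\mathbb Er_N\to1$. ∎

**Lemma A.3 (uniform bounds).** *For all sufficiently large $d$:*

1. *$r_k(\mathcal G_Q)\le C(k/D)^{7/4}$ for all $Q\ge2$ and $k\ge0$;*
2. *$1-r_k(\mathcal V_Q)\le e^{-6\Lambda}$ for all $2\le Q\le d^{1/3}$, $1\le\Lambda\le\ln d$ and $k\ge C\Lambda^{1/Q}D$.*

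*Proof.* For part 1, we may assume $1\le k\le D/16$. Choose $\kappa(q)=16k$. Chebyshev's inequality gives $\mathbb P(N\ge k)\ge1/2$. By (2), Lemma A.1 and (5), $r_k\le4(16k/D)^\alpha$. Since $\alpha$ increases with $Q$, we have $\alpha\ge2\tanh(\frac14\ln d)\ge7/4$.

For part 2, choose $q$ with $m=72Q^2\Lambda\le d^{0.9}$. Then $\theta=\ln(d/m)/(2Q)$ lies in $[\theta_*/10,\theta_*]$, and $1+\delta^2\le2Q^2$. Because $e^{-x}\sinh(x)/x$ is decreasing,

$$\frac\kappa D=\frac{\sinh^2\theta_*}{\sinh^2\theta}\le100\,m^{1/Q}\le C\Lambda^{1/Q}.$$

For $k\ge2\kappa$, Markov's inequality gives $\mathbb P(N\le k)\ge1/2$. By (2) and Lemma A.2, $1-r_k\le4\cdot2^{-12\Lambda}\le e^{-6\Lambda}$. ∎

### A.4 Proof of Theorem 4.2

The best approximation is $P_{\mathcal V}F$. The independent signs remove all cross terms, and $\mathbb ES=1$. So (1) gives

$$\mathcal A(\mathcal V)=\sum_k\mu_k\,r_k(\mathcal V),$$

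where $\mu_k$ is the $k$th squared Hermite coefficient of ReLU. Integrating by parts twice shows that $\mu_k=0$ for odd $k\ge3$. For even $k\ge2$,

$$\mu_k=\frac{((k-3)!!)^2}{2\pi\,k!}\sim\frac2{(2\pi)^{3/2}}\,k^{-5/2}.$$

Thus $\sum_{k>x}\mu_k\sim c_*x^{-3/2}$. Part 1 follows from Theorem 3.1 with $\eta\downarrow0$. Part 3 follows from Lemma A.3 with $\Lambda=1$.

For part 2, the terms $k=0,1$ are $O(D^{-7/4})$. The remaining sum, multiplied by $D^{3/2}$, is the integral of the step function equal to $\frac12D^{5/2}\mu_kr_k$ on $\big(\frac{k-2}D,\frac kD\big]$ for even $k$. By Lemma A.3, this function is dominated by $C\min\{\lambda^{-3/4},\lambda^{-5/2}\}$.

For fixed $Q$, Theorem 3.2 and dominated convergence give the limit

$$(2\pi)^{-3/2}\int_0^\infty\lambda^{-5/2}\big(1-e^{-\lambda^Q}\big)\,d\lambda=c_*\,\Gamma\!\Big(1-\frac3{2Q}\Big).$$

For $Q\to\infty$, the limit is $(2\pi)^{-3/2}\int_1^\infty\lambda^{-5/2}d\lambda=c_*\Gamma(1)$. Every subsequence has a further subsequence of one of these two kinds. ∎

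### A.5 Log-Loss

**Lemma A.4 (a missing degree forces log-loss).** *Let $d,k\ge C$, $\tilde F\in\mathrm{Net}(\mathcal V)$ and $\mathbb E\|\tilde F\|^2\le M$. Suppose that either*

1. *$\mathcal V$ is nonrandom and $1-r_k(\mathcal V)\le k^{-3}$; or*
2. *$\mathcal V$ is a random member of a fixed family for which*
$$(K+1)\Big(e^{-k/4}+\mathbb E\sup_{\mathcal V}\|P_{\mathcal V}h_{k,w}\|^2\Big)\le k^{-3}.$$

*Then $\mathbb E\,\ell(F(X),\tilde F(X))\ge ck^{-3/2}$.*

*Proof.* We construct a test function that correlates with $F$ and is nearly orthogonal to $\tilde F$. Put $\tau=(2k)^{-1/2}$ and

$$\psi(t)=-\int_1^2\cos(\xi t/\tau)\,d\xi,\qquad G(x)=\mathbf 1\{S\le4\}\sum_ja_js_j\psi(w_j^\top x).$$

Since $|\psi(t)|\le\min\{1,2\tau/|t|\}$, we have $\int\psi^2dt\le C\tau$.

*Correlation with $F$.* For $Z\sim\mathcal N(0,1)$, two integrations by parts give

$$\mathbb E[\mathrm{ReLU}(Z)\cos\omega Z]=-\frac{1+o(1)}{\sqrt{2\pi}\,\omega^2}\qquad(\omega\to\infty).$$

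Hence $\mathbb E[\psi(Z)\mathrm{ReLU}(Z)]\ge\tau^2/6$ for large $k$. Also $\mathbb E[S\mathbf 1\{S\le4\}]\ge1-\mathbb ES^2/4\ge1/2$. Therefore $\mathbb E\langle G,F\rangle\ge\tau^2/12$.

*Correlation with $\tilde F$.* The squared Hermite coefficients of $\cos\omega t$ are at most the Poisson$(\omega^2)$ probabilities. For $\omega^2\ge2k$, their sum below degree $k$ is at most $e^{-k/4}$. By monotonicity in the degree and Jensen's inequality in $\xi$,

$$\|P_{\mathcal V}\psi(w^\top\cdot)\|^2\le e^{-k/4}+\|P_{\mathcal V}h_{k,w}\|^2.$$

It follows that $\mathbb E\|P_{\mathcal V}G\|^2\le2k^{-3}$. In case 1 this uses the independence of the signs. In case 2 it uses Cauchy–Schwarz and $\sum_ja_j=\sqrt{K+1}$. Thus $\mathbb E|\langle G,\tilde F\rangle|\le C\tau^3$, and for large $k$,

$$\mathbb E\langle G,F-\tilde F\rangle\ge\tau^2/13.\tag{6}$$

*Moments.* Let $b\in\{2,6\}$ and $t_j=w_j^\top X$. Averaging over the signs, on the event $S\le4$,

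$$\begin{aligned}\mathbb E_s\big[|G(X)|^be^{b|F(X)|}\big]&\overset{(a)}\le C\Big(\sum_ja_j^2\psi(t_j)^2\Big)^{b/2}\prod_l\cosh(2ba_lt_l)\\&\overset{(b)}\le C\sum_ja_j^2\psi(t_j)^2\prod_l\cosh(2ba_lt_l),\end{aligned}$$

where $(a)$ follows from Cauchy–Schwarz and Khintchine's inequality, and $(b)$ holds because the sum is at most $4$.

In the $j$th term, the factor $l=j$ is at most $e^{24|t_j|}$. Since $\mathbb E\cosh(u^\top w)\le e^{|u|^2/(2d)}$, the other factors integrate to at most $e^{288|X|^2/d}$. Moreover, $|X|^2$ is $t_j^2$ plus an independent $\chi^2_{d-1}$ variable. For $d\ge1152$, we obtain

$$\mathbb E\big[|G(X)|^be^{b|F(X)|}\big]\le C\int\psi(t)^2e^{24|t|-t^2/4}\,dt\le C\tau.\tag{7}$$

*Duality.* We have $\ell(u,u')=\int_u^{u'}(u'-t)\sigma'(t)\,dt$ and $\sigma'(t)\ge\frac14e^{-|u|}e^{-|t-u|}$. With $z=|u-u'|$, this gives

$$\ell(u,u')\ge\tfrac14e^{-|u|}(z-1+e^{-z})\ge\tfrac1{12}e^{-|u|}\min\{z^2,z\}.$$

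Consequently, for all real $y$,

$$|y|z\le\ell(u,u')+3e^{|u|}y^2+144\,e^{2|u|}|y|^3z.$$

Indeed, the last term suffices if $12e^{|u|}|y|\ge1$. Otherwise the first term suffices when $z\ge1$, and the first two suffice by the AM–GM inequality when $z\le1$.

Set $u=F(X)$, $u'=\tilde F(X)$ and $y=\eta\tau G(X)$. By (6), (7) and Cauchy–Schwarz,

$$\eta\tau^3/13\le\mathbb E\,\ell(F(X),\tilde F(X))+C\eta^2\tau^3+C\eta^3\tau^{7/2}.$$

A sufficiently small constant $\eta$ completes the proof. ∎

**Proof of Theorem 4.3.** Apply case 1 of Lemma A.4. For codebooks, take $k=\lceil2\kappa_R\rceil$ and use Theorem 3.1. For $\mathcal V_Q$, take $k=\lceil C(\ln d)^{1/Q}D\rceil\le d^2$ and use Lemma A.3 with $\Lambda=\ln d$. ∎

### A.6 Finite Width

**Lemma A.5 (few neurons miss high degrees).** *For all $k\le d/Q$,*

$$\mathbb E\sup_{\mathcal V\subset\mathcal V_Q,\ |\mathcal V|\le n}\|P_{\mathcal V}h_{k,w}\|^2\le CnQ\,e^{-ck/Q^2}.$$

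*Proof.* Write $w=g/|g|$ and consider the intervals $\big[\frac{2i-2}{4Q},\frac{2i-1}{4Q}\big]$ for $i=1,\dots,2Q$. By Chernoff's bound, outside an event of probability $CQe^{-cd/Q}$, we have $|g|^2\le2d$ and each interval contains at least $d/(40Q)$ coordinates of $g$.

Fix such a $g$. Form $\lceil d/(40Q)\rceil$ disjoint groups of coordinates, each with one member from every interval.

In each group, independently choose $s\ge1$ with probability $6/(\pi^2s^2)$ and a uniform parity. Match member $i$ with member $i+s$ whenever both exist and $\lfloor i/s\rfloor$ has that parity. The matched pairs are disjoint, and each pair at distance $s$ is matched with probability at least $1/(4s^2)$.

For each matched pair, let $u$ be the normalized difference of its two coordinate vectors. Then $(u^\top w)^2\ge s^2/(64Q^2d)$. Extend these vectors $u$ to an orthonormal basis of $\mathbb R^d$.

Fix $v\in\mathcal V_Q$. Each group contains at least $Q$ pairs on which $v$ has equal entries, and for such a pair $u\perp v$. Let $Y_l$ be the sum of $s^2/(64Q^2d)$ over the matched pairs of this kind in group $l$. The $Y_l$ are independent, with $\mathbb EY_l\ge1/(256Qd)$ and $kY_l\le1$.

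The tensor $v^{\otimes k}$ is supported on basis tensors with no factor orthogonal to $v$. The squared mass of $w^{\otimes k}$ on these is at most $\exp(-k\sum_lY_l)$. Averaging over the matchings,

$$\mathbb E\exp\Big(-k\sum_lY_l\Big)\le\prod_l\Big(1-\frac k2\,\mathbb EY_l\Big)\le e^{-ck/Q^2}.$$

The span of any $n$ such tensors is supported on the union of their supports. So $\|P_{\mathcal V}h_{k,w}\|^2\le ne^{-ck/Q^2}$ for every admissible $\mathcal V$. Adding the probability of the exceptional event proves the lemma. ∎

**Proof of Theorem 4.4.**

*Lower bound.* Put $\Lambda=\ln(nQK)$ and $k=\lceil C_1Q^2\Lambda\rceil$. The hypothesis on $d$ ensures $k\le d/Q$. By Lemma A.5, the left side of condition 2 in Lemma A.4 is at most $Ce^{(1-cC_1)\Lambda}$, while $k^3\le8C_1^3e^{9\Lambda}$. The condition therefore holds for a large constant $C_1$.

*Upper bound.* Put $\rho=\sqrt{6\ln Q}$ and $\Delta=2\rho/(Q-1)\le4.1$. Given $w$, clip its entries to $[-\rho/\sqrt d,\rho/\sqrt d]$ to obtain $y$. The variable $\sqrt d\,w_1$ is 1-subgaussian, so $\mathbb E|w-y|^2\le4Q^{-3}$.

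Place $Q$ equally spaced points on this interval, including its endpoints. Round each entry of $y$, independently and without bias, to an adjacent point. The result $v$ satisfies $|v-y|\le\Delta$ and $\mathbb E|v|^2\le1+\Delta^2/4\le6$.

Build $\tilde F$ as JV do, but with fresh rounding for each sampled neuron. The bias–variance decomposition and the independence of the signs give

$$\mathbb E\|F-\tilde F\|^2\le\frac{6K}n+\mathbb E_w\big\|\mathrm{ReLU}(w^\top\cdot)-\mathbb E_v\mathrm{ReLU}(v^\top\cdot)\big\|^2.$$

Let $t=y^\top X$ and $\zeta=(v-y)^\top X$. Since $\mathbb E_v\zeta=0$,

$$0\le\mathbb E_v\mathrm{ReLU}(t+\zeta)-\mathrm{ReLU}(t)\le\mathbb E_v(|\zeta|-|t|)_+.$$

The squared bias is therefore at most $8Q^{-3}+2\mathbb E(|\zeta|-|t|)_+^2$.

Condition on $y$ and $v$. If $|y|\ge1/2$ and $\Delta\le1/4$, write $\zeta=\gamma t+\zeta'$, where $|\gamma|\le1/2$ and $\zeta'$ is a Gaussian independent of $t$. The density of $t$ is bounded, so

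$$\mathbb E(|\zeta|-|t|)_+^2\le\mathbb E(|\zeta'|-|t|/2)_+^2\le C\,\mathbb E|\zeta'|^3\le C\Delta^3.$$

In the remaining cases, use $\mathbb E\zeta^2\le\Delta^2$. This is at most $4\Delta^3$ when $\Delta>1/4$, and the event $|y|<1/2$ has probability at most $16Q^{-3}$. Thus

$$\mathbb E\|F-\tilde F\|^2\le\frac{6K}n+\frac{C\ln^{3/2}Q}{Q^3}.$$

Dividing by $8$ bounds the misspecification error of $\tilde F$. It also bounds $\mathcal M_{n,Q}$, since we may use the zero network if the squared error exceeds $1/2$.

*Constrained predictor.* Let $\bar P_t$ be the Bayes prediction and $\tilde P_t$ the constrained prediction. The expected error of $\tilde P_t$ equals that of $\bar P_t$ plus $\mathbb E\,\mathrm{KL}(\bar P_t\|\tilde P_t)$. By joint convexity of KL divergence, this last term is at most $\mathbb E\,\ell(F(X),\tilde F(X))$.

The Bayes predictor does at least as well as Bayesian prediction from a uniform prior on any finite class $\mathcal F$. Its average error is therefore at most

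$$\frac{\ln|\mathcal F|}T+\frac18\,\mathbb E\min_{f\in\mathcal F}\|F-f\|^2.$$

Put $B=\lceil(K+2)\ln(2T)\rceil$. Let $\mathcal F$ consist of the signed sums of $B$ ReLU neurons with weights in a minimal $1/(BT)$-net of the ball of radius $\sqrt{K+1}$. Then $\ln|\mathcal F|\le CdK\ln^2(2KT)$. Stick-breaking gives $\mathbb E\sum_{j>B}a_j^2=(K/(K+2))^B\le T^{-2}$, so the second term is $O(T^{-2})$. ∎

**Proof of Theorem 4.5.** Take $Q=\lceil C(n/K)^{1/3}\ln^{1/2}(n/K)\rceil$ with $C$ large. The upper bound of Theorem 4.4 is then at most $3K/n$.

Conversely, suppose $2\le Q\le c_1(n/K)^{1/3}/\sqrt{\ln n}$ with $c_1$ small. Then $\ln(nQK)\le3\ln n$, and $n\le dK$ gives $Q^3\ln(nQK)\le4c_1^3d$. The lower bound of Theorem 4.4 applies and yields $\mathcal M_{n,Q}\ge c\,c_1^{-3}K/n>3K/n$. ∎

### A.7 Proof of Proposition 4.1

The hyperplanes orthogonal to the points of the cover divide $\mathbb R^d$ into finitely many open cells. Let $\mathcal P$ be the set of $\sqrt{K+1}$-Lipschitz functions from $\mathbb R^d$ to $[0,1]$ that have a $(K+1)$-Lipschitz gradient on each cell. This set is convex, and it is compact in $L^2$ by the Arzelà–Ascoli theorem.

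Every realization of $\tilde F_{n,\epsilon}$ is $\sqrt{K+1}$-Lipschitz and linear on each cell, so $\sigma(\tilde F_{n,\epsilon})\in\mathcal P$. The posterior given $H_t$ does not depend on $X_t$. Hence the constrained prediction, as a function of $X_t$, also lies in $\mathcal P$.

Almost surely, the hyperplane $w_1^\perp$ contains a point that lies in an open cell and on no other $w_j^\perp$. At that point, the first neuron of $F$ is not differentiable. The sum of the remaining neurons is differentiable there, by dominated convergence. So $\sigma(F)\notin\mathcal P$ almost surely. By Pinsker's inequality, for all $n$ and $T$,

$$\tilde{\mathcal L}_T(\tilde F_{n,\epsilon})\ge2\,\mathbb E\,\mathrm{dist}^2(\sigma(F),\mathcal P)>0.$$

The middle expression depends on neither $n$ nor $T$. ∎
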